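# Leverage scores and rank without a condition number: a superpolynomial quantum speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Zhang estimate a statistical leverage score of a sparse matrix in quantum time logarithmic in the dimension, provided that no non-zero singular value is too small. We show that for integer matrices this promise can be dropped if error is averaged over the rows, and that the resulting promise-free problem has a provable superpolynomial quantum speedup. For every $n\times p$ integer matrix with at most $s$ non-zero entries per row and column, each of magnitude at most $B$, a quantum algorithm estimates the leverage scores to average error $\epsilon$, and the rank to error $\epsilon n$, with $(2sB)^{O(1/\epsilon)}$ queries per estimate. For 0/1 matrices and constant $\epsilon$ this is polynomial in $s$. Our main theorem is that classical algorithms need $s^{\Omega(\log s/\log\log s)}$ queries, even to tell a nonsingular 0/1 matrix from one of rank at most $0.55n$.

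A separation persists for adjacency matrices of graphs of maximum degree three. There the quantum query complexity of estimating the rank is $2^{(1/\epsilon)^{1\pm o(1)}}$, while the classical one is at least $2^{(1/\epsilon)^{2-o(1)}}$. In particular, nonsingularity is a natural graph property whose testing admits a superpolynomial quantum speedup.

**Keywords** statistical leverage score, matrix rank, quantum algorithms, query complexity, property testing

## 1 Introduction

**Quantum linear algebra, and the condition number.** The algorithm of Harrow, Hassidim and Lloyd [HHL09] comes with two well-known caveats: its output is a quantum state, and its input must be well conditioned. Liu and Zhang [LZ17] removed the first by turning to statistical leverage scores, which are numbers. They proposed this as a large quantum speedup for a natural problem of linear algebra. Their comparison, however, was with known classical algorithms. The second caveat also remained, since their running time is proportional to the ratio $\kappa$ of the largest to the smallest non-zero singular value.

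Other quantum algorithms for leverage scores [Sha23], rank [Bel11, Sha23] and Betti numbers [LGZ16] likewise pay for small singular values. Apers and Gribling [AG23] avoid this dependence but use about $\sqrt{np}$ row queries, a polynomial speedup. When the sparsity, $\kappa$ and the error are all constant, a classical algorithm can simply evaluate a low-degree polynomial of the matrix [GL22]. Exponential classical lower bounds are known for larger $\kappa$ [HHL09, MS24], in problems where a spectral gap is promised or a spectral resolution is built into the question.

We ask whether a superpolynomial speedup survives when the algorithm must estimate the true rank, or the true leverage scores, of *every* sparse 0/1 matrix. We prove that it does. We know of no earlier separation of this kind.

**Statistical leverage scores and rank.** The $i$-th statistical leverage score (SLS) $\tau_i$ of $A$ is the $i$-th diagonal entry of the orthogonal projector onto the column space of $A$. Thus $\sum_i\tau_i=\operatorname{rank}(A)$. Call $A$ *$s$-sparse* if every row and column has at most $s$ non-zero entries.

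**Theorem 1.** *Let $A\in\mathbb Z^{n\times p}$ be $s$-sparse with entries of magnitude at most $B$. Let $D=\max\{2,sB\}$ and $\epsilon,\gamma\in(0,1)$. There are numbers $d_i\ge0$ with $\sum_i d_i\le\epsilon\operatorname{rank}(A)$, and a quantum algorithm that, given $i$, outputs with probability 0.99 a value $\tilde\tau_i$ with*
$$|\tilde\tau_i-\tau_i|\le d_i+\gamma .$$
*It makes $D^{O(1/\epsilon)}\operatorname{poly}(1/\gamma)$ queries. The rank can be estimated within $\epsilon n$ with $D^{O(1/\epsilon)}$ queries. The running times obey the same bounds up to a factor $\operatorname{polylog}(n+p)$.*

Some averaging over rows is unavoidable, since a single score can require $\Omega(n)$ quantum queries (Section 3). Any algorithm with the guarantee of Theorem 1 estimates the rank by sampling $O(1/\epsilon^2)$ rows. The lower bounds below, stated for rank, therefore apply to SLS as well.

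**The speedup at constant error.** The following is our main result.

**Theorem 2.** *For infinitely many $n$ there is an $s=2^{\Theta(\sqrt{\log n\log\log n})}$ with the following property. Let $A$ be the adjacency matrix of a simple, vertex-transitive, $s$-regular graph on $n$ vertices. Every randomized algorithm that distinguishes $\operatorname{rank}(A)=n$ from $\operatorname{rank}(A)\le0.55n$ with probability $2/3$ makes at least*
$$n^{1/2-o(1)}=s^{\Omega(\log s/\log\log s)}$$
*queries.*

In such a graph all leverage scores equal $\operatorname{rank}(A)/n$, so estimating any one of them within $0.2$ is equally hard. Theorem 1 solves these problems in time $\operatorname{poly}(s)=n^{o(1)}$.

**Graphs of bounded degree.** When $s$ is constant, the separation appears in the dependence on $\epsilon$. By the rank and nullity of a graph we mean those of its adjacency matrix over $\mathbb R$.

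**Theorem 3.** *Fix $\eta>0$. For every sufficiently small $\epsilon$ there is an $n$ such that a randomized algorithm needs $2^{(1/\epsilon)^{2-\eta}}$ queries to distinguish nullity $0$ from nullity at least $\epsilon n$ in $n$-vertex bipartite graphs of maximum degree three.*

The quantum upper bound $2^{O(1/\epsilon)}$ is essentially optimal.

**Theorem 4.** *Fix $\eta>0$. For every sufficiently small $\epsilon$ there is an $n$ such that a quantum algorithm needs $2^{(1/\epsilon)^{1-\eta}}$ queries to estimate within $\epsilon n$ the rank of $n$-vertex bipartite graphs of maximum degree three.*

Ben-David et al. [BCG+20] designed a graph property whose testing has an exponential quantum speedup, and asked about properties of independent interest. For bipartiteness and expansion the speedup in $n$ is only polynomial [ACL11, KSS26]. We obtain a natural example with a superpolynomial speedup in the proximity parameter.

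**Corollary 5.** *In the bounded-degree model [GR02] with degree bound three, nonsingularity can be $\epsilon$-tested with $2^{O(1/\epsilon)}$ quantum queries. Classical testers need $2^{(1/\epsilon)^{2-o(1)}}$ queries.*

**Techniques and their sources.** Theorem 1 is the easy half. It combines the procedure of [LZ17] with Lück's observation that an integer matrix has few tiny non-zero singular values [Lüc94]. Elek [Ele09] used that observation to show that Betti numbers are classically testable.

The lower bounds must move a large fraction of the spectrum *exactly* to zero without being noticed. The usual encoding of a $T$-step computation by a clock affects a $1/T$ fraction of the spectrum. It leads to classical bounds of order $2^{1/\epsilon}$, which give no separation from Theorem 1.

We instead hide a subspace, as Simon does [Sim97], on which a quadratic form vanishes. Hidden linear structure in bent functions was also used for Forrelation in [GS25]. We detect the form through a sum of $k$ signs, which determines their product but typically takes only about $\sqrt k$ values. This is the effect behind the non-rigidity theorem of Alman and Williams [AW17].

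For bounded degree we need a cheap linear circuit for many copies of a sum of $k$ shifts. Such circuits underlie the recent fast Fourier circuits of OpenAI, Alman [Alm26] and Ye; see [Ye26, Section 14.3 and Lemma 15.2]. The statements there leave the coefficients unrestricted, whereas we need 0/1 matrices and translation invariance. We therefore prove our own version in Appendix A. It uses a Frankl–Wilson set system [FW81] in two characteristics at once, an idea found in [Alo98] and, as we understand them, in OpenAI's first circuits.

## 2 Preliminaries

A query returns the position and value of the $j$-th non-zero entry of a chosen row or column. Our lower bounds hold even if one query returns a whole row or column.

For a Hermitian $s$-sparse matrix $A'$ of norm at most 1, the unitary $e^{iA'}$ can be implemented to error $\gamma$ with $\operatorname{poly}(s,\log(1/\gamma))$ queries. The gate overhead is polynomial in the number of qubits and the bit length of the entries [BCK15]. Phase estimation then finds an eigenvalue within $\delta$, with failure probability $\gamma$, using $O(\delta^{-1}\log(1/\gamma))$ controlled applications of $e^{iA'}$.

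**Two distributions on subspaces.** Let $\Gamma=\mathbb F_2^{2K}$, and put
$$Q(x)=\sum_{i=1}^Kx_{2i-1}x_{2i},\qquad \langle x,y\rangle=Q(x+y)+Q(x)+Q(y).$$
An *isometry* is an invertible linear map preserving $Q$. By Witt's theorem [Tay92], the isometries have two orbits on the non-zero vectors. The orbit with $Q=0$ has $(2^K-1)(2^{K-1}+1)$ elements, and the orbit with $Q=1$ has $2^{2K-1}-2^{K-1}$.

Let $\mathcal D_0$ be the uniform distribution on $K$-dimensional subspaces $H$ on which $Q$ vanishes. Let $\mathcal D_1$ be the uniform distribution on all $K$-dimensional subspaces.

**Lemma 6.** *(a) Under either distribution, $\Pr[x\in H]\le2^{1-K}$ for every $x\ne0$.*

*(b) Under $\mathcal D_0$, the form $Q$ vanishes on $H^\perp$.*

*(c) Under $\mathcal D_1$, for every $Z\subseteq\Gamma\setminus\{0\}$, the variable $|Z\cap H^\perp|$ has mean $|Z|/(2^K+1)$ and variance at most its mean.*

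*Proof.* Part (a) follows from invariance and the orbit sizes. In (b) we have $H\subseteq H^\perp$, and the dimensions agree. In (c), $H^\perp$ is a uniform $K$-dimensional subspace. It contains two given distinct non-zero vectors with probability $\frac{2^K-1}{4^K-1}\cdot\frac{2^K-2}{4^K-2}$, so the membership events are negatively correlated. ∎

**Quotient graphs.** Write $X^x$ for the operator that translates functions by $x$. The $H$-periodic functions on $\Gamma$ have as a basis the characters $x\mapsto(-1)^{\langle x,y\rangle}$ with $y\in H^\perp$.

A *$\Gamma$-graph* $G$ has vertex set $U\times\Gamma$ for a finite set $U$, and is invariant under translations of the second coordinate. Its quotient $G/H$ is the multigraph on $U\times\Gamma/H$ whose adjacency operator is that of $G$ restricted to $H$-periodic functions. We present $G/H$ to an algorithm after labelling each fibre $\{u\}\times\Gamma/H$ by an independent uniform bijection with $\{u\}\times[2^K]$.

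The next lemma is a generic-group argument in the style of [Sim97, Sho97].

**Lemma 7.** *Let $G$ be a $\Gamma$-graph of maximum degree $s$. For a randomized algorithm making $T$ queries to $G/H$, the acceptance probabilities under $\mathcal D_0$ and $\mathcal D_1$ differ by at most $4(s+1)^2T^2/2^K$.*

*Proof.* Put $N=(s+1)T$. We may assume $N\le2^K$. Consider an ideal experiment that labels $G$ itself as the algorithm runs. A queried label that is still unused is attached to a uniform vertex of its fibre. Each unlabelled neighbour of the queried vertex then receives a uniform unused label of its own fibre. This experiment is independent of $H$ and assigns at most $N$ labels.

Call a run *bad* if two labels go to vertices with the same image in $G/H$. Sample the real labelling lazily, using rejection sampling to choose an unlabelled vertex. The real and ideal experiments then agree until the run becomes bad.

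Two given labels go to the same vertex of $G$ with probability at most $4^{-K}$. Two distinct vertices have the same image with probability at most $2^{1-K}$, by Lemma 6(a). Hence each real experiment is within $2N^2/2^K$ of the ideal one in total variation. ∎

## 3 Quantum algorithm for SLS and rank

Let $A=\sum_{j=1}^r\sigma_ju_jv_j^T$ be a singular value decomposition with all $\sigma_j>0$. The row and column sums of $|A|$ are at most $D$, so $\sigma_j\le D$.

> **Algorithm QSLS-Z**
>
> **Input:** an $s$-sparse integer matrix $A$, the bound $D$, a row index $i$, and $\epsilon,\gamma$.
>
> **Output:** an estimate $\tilde\tau_i$ of $\tau_i$.
>
> **Algorithm:**
> 1. Set $\delta=D^{-1/\epsilon}$ and $A'=\frac1D\begin{bmatrix}0&A\\A^T&0\end{bmatrix}$.
> 2. Run phase estimation for $A'$ on the state $(e_i,0)$, with precision $\delta/(3D)$ and failure probability $\gamma/3$. Keep the total simulation error below $\gamma/3$.
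> 3. Record a success if the estimate has magnitude at least $\delta/(2D)$.
> 4. Repeat Steps 2 and 3 $O(1/\gamma^2)$ times, and output the fraction of successes.

The threshold $\delta$ need not lie in a spectral gap. Lück's bound takes the place of the gap.

**Lemma 8.** *At most $\epsilon r$ of the values $\sigma_1,\dots,\sigma_r$ are below $\delta$.*

*Proof.* Up to sign, $\prod_j\sigma_j^2$ is the lowest non-zero coefficient of the characteristic polynomial of $A^TA$. It is therefore a positive integer. If $t$ of the values are below $\delta$, then $1\le\prod_j\sigma_j\le D^{r-t/\epsilon}$. ∎

*Proof of Theorem 1.* Set $d_i=\sum_{j:\sigma_j<\delta}u_j(i)^2$. Lemma 8 gives $\sum_id_i\le\epsilon r$.

The non-zero eigenvalues of $A'$ are $\pm\sigma_j/D$, with eigenvectors $(u_j,\pm v_j)/\sqrt2$. So the input state has weight $1-\tau_i$ on the kernel, weight $\tau_i-d_i$ on eigenvalues of magnitude at least $\delta/D$, and weight $d_i$ on the rest. The success probability is thus within $d_i+2\gamma/3$ of $\tau_i$. Step 4 estimates it within $\gamma/3$ with probability 0.99. Each repetition uses $\operatorname{poly}(D/\delta,\log(1/\gamma))$ queries.

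For the rank, draw a fresh uniform row in each repetition. The output is then within $\epsilon+\gamma$ of $r/n$. Take $\gamma=\epsilon$ and rescale $\epsilon$. ∎

The exceptional errors $d_i$ cannot be removed. For signs $b_1,\dots,b_m$, consider the matrix whose rows are the linear forms
$$x_0,\qquad x_j-2b_jx_{j-1},\qquad x'_j-2x'_{j-1}\quad(1\le j\le m,\ x'_0=x_0),\qquad x_m-x'_m .$$
If $\prod_jb_j=1$, the first row is independent of the others and has score 1. Otherwise it is a combination of them with a coefficient vector of norm at most 1, so its score is at most $1/2$. Parity needs $\Omega(m)$ quantum queries [BBC+01].

## 4 Classical lower bound for constant error

Let $k\ge6$ with $k\equiv2\pmod4$. Put $h=\lceil\log_2k\rceil$, $K=kh$ and $n=2^K$. Split each $y\in\Gamma$ into $k$ consecutive blocks $y_1,\dots,y_k$ of $2h$ bits, so that $Q(y)=\sum_jQ(y_j)$.

Let $S$ consist of the vectors $x$ that are supported on a single block and satisfy $Q(x)=1$. Then $|S|=\Theta(k^3)$. The Cayley graph of $\Gamma$ with generators $S$ has eigenvalues
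$$f(y)=\sum_{x\in S}(-1)^{\langle x,y\rangle}.$$

**Lemma 9.** *If $Q(y)=0$ then $f(y)\ne0$. On the other hand, $f$ vanishes on at least a $1/\sqrt k$ fraction of the vectors with $Q(y)=1$.*

*Proof.* Within one block, $\sum_x(-1)^{Q(x)}=2^h$. Using $Q(x)+\langle x,y_j\rangle=Q(x+y_j)+Q(y_j)$, we get
$$\sum_{x}\frac{1-(-1)^{Q(x)}}2(-1)^{\langle x,y_j\rangle}=2^{2h-1}[y_j=0]-2^{h-1}(-1)^{Q(y_j)} .$$
Let $z$ count the zero blocks of $y$, and let $w$ count the blocks with $Q(y_j)=1$. Summing over the blocks gives
$$2^{1-h}f(y)=2^hz-k+2w. \tag{1}$$
If $Q(y)=0$ then $w$ is even, so the right side is $2$ modulo $4$.

By Eq. (1), $f(y)=0$ whenever $z=0$ and $w=k/2$. Put $a=2^{-h}\le1/k$. A uniform block has $Q=1$ with probability $(1-a)/2$. It is non-zero with $Q=0$ with probability $(1+a-2a^2)/2$. Hence
$$\Pr_y[f(y)=0]\ \ge\ \binom k{k/2}2^{-k}(1-3a^2)^{k/2}\ \ge\ \frac1{\sqrt{2k}}\Big(1-\frac3{2k}\Big)\ \ge\ \frac1{2\sqrt k}.$$
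All these zeros have $Q=1$, and at most half of $\Gamma$ has $Q=1$. ∎

We next use the symmetry of $Q$ to spread these zeros over most of the set $Q=1$.

**Lemma 10.** *For large $k$ there is a set $S^*\subseteq\Gamma\setminus\{0\}$ of size $s=2^{\Theta(\sqrt k\log k)}$ such that $F(y)=\sum_{x\in S^*}(-1)^{\langle x,y\rangle}$ is non-zero whenever $Q(y)=0$, and vanishes on at least a $0.46$ fraction of $\Gamma$.*

*Proof.* Let $d=\lceil5\sqrt k\rceil$, and choose independent uniform isometries $g_1,\dots,g_d$. Let $S^*$ be the multiset $g_1S+\dots+g_dS$, of size $s=|S|^d$. Then
$$F(y)=\prod_{i=1}^df(g_i^{-1}y).$$
This is non-zero when $Q(y)=0$. When $Q(y)=1$, the vectors $g_i^{-1}y$ are independent and uniform on the orbit $Q=1$, so
$$\Pr[F(y)\ne0]\le(1-1/\sqrt k)^d<0.007 .$$
By Markov's inequality, with probability at least $0.9$ the function $F$ vanishes on a $0.93$ fraction of that orbit. For large $k$ this is at least a $0.46$ fraction of $\Gamma$.

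A zero or repeated element of $S^*$ gives one of at most $s^2$ relations $\sum_ig_ix_i=0$ in which some $x_i$ is non-zero. That $g_ix_i$ is uniform on an orbit of size at least $4^{K-1}$, independently of the other terms. So some such relation holds with probability at most $s^24^{1-K}=o(1)$. Fix isometries for which both conclusions hold. ∎

*Proof of Theorem 2.* Let $G$ be the Cayley graph of $\Gamma$ with generators $S^*$. The quotient $G/H$ is vertex-transitive and has $n$ vertices. By Lemma 6(a), it is simple and $s$-regular except with probability $s^22^{1-K}=o(1)$. Its eigenvalues are $F(y)$ for $y\in H^\perp$.

Under $\mathcal D_0$, Lemmas 6(b) and 10 show that $G/H$ is nonsingular. Under $\mathcal D_1$, Lemma 6(c) and Chebyshev's inequality show that its nullity is at least $0.45n$ with probability $1-o(1)$.

An algorithm for the rank problem therefore distinguishes $\mathcal D_0$ from $\mathcal D_1$ with advantage $1/3-o(1)$. By Lemma 7 it makes $\Omega(\sqrt n/s)$ queries. The stated bounds follow from $\log n=\Theta(k\log k)$ and $\log s=\Theta(\sqrt k\log k)$. ∎

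Passing to a fixed Kronecker power $A^{\otimes c}$ replaces $0.55$ by $0.55^c$, and a row of the power is determined by $c$ rows of $A$. So the bound $s^{\Omega(\log s/\log\log s)}$ holds for approximating the rank within any constant factor.

## 5 Classical lower bound for bounded degree

We now keep the nullity fraction near $1/\sqrt k$, and reduce the degree while enlarging the matrix only slightly.

Let $\Gamma$ be any finite vector space over $\mathbb F_2$. A *$\Gamma$-circuit* is a straight-line program whose values are functions in $\mathbb R^\Gamma$. Its gates compute $u+u'$, $-u$, $u/2$, or $X^xu$ for a fixed $x\in\Gamma$. With $N$ inputs and $N$ outputs, it computes an $N\times N$ matrix $M$ over the commutative ring $\mathbb R[\Gamma]$. Its *cost* is the number of gates divided by $N$. Write $M_H$ for the restriction of $M$ to $H$-periodic inputs.

**Lemma 11.** *If $M$ has a $\Gamma$-circuit of cost at most $c$, where $c\ge1$, then there is a $\Gamma$-graph $G$ with $|U|=O(cN)$ such that, for every subspace $H$, the graph $G/H$ is simple and bipartite, has maximum degree at most three, and has nullity $2\dim\ker M_H$.*

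*Proof.* Start with one unknown for each input. Add unknowns, and equally many equations that determine them, by the following rules.

- The equation $v+X^xu=0$ produces $v=-X^xu$.
- The equation $v+u+u'=0$ produces $v=-(u+u')$.
- The equations $v+v'=0$, $v'+v''=0$ and $v+v''+u=0$ produce $v'=u/2$.

These simulate every gate. To use a value $u$, attach a chain $u+u_1=0$, $u_1+u_2=0,\dots$, and use each of the copies $u_2,u_4,\dots$ once. Finally, set a copy of each output equal to zero.

The system is square and has size $O(cN)$. Every equation involves at most three unknowns, all distinct, and every unknown occurs in at most three equations. Its $H$-periodic solutions correspond bijectively and linearly to $\ker M_H$.

Let $U$ be the set of unknowns and equations. Join $(e,x)$ to $(u,x+x')$ whenever $X^{x'}u$ occurs in the equation $e$. The biadjacency matrix of $G/H$ is the square 0/1 matrix of the system on $H$-periodic functions. The nullity of $G/H$ is twice the nullity of that matrix. ∎

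The following lemma is proved in Appendix A.

**Lemma 12.** *Fix $\eta>0$. For every $k$ there are an $\mathbb F_2$-space $E$ and vectors $t_1,\dots,t_k\in E$ with the following property. For every $\Gamma$ and all $x_1,\dots,x_k\in\Gamma$, the operator*
$$\sum_{j=1}^kX^{(t_j,x_j)}\quad\text{on }\mathbb R^{E\times\Gamma}$$
*has a $\Gamma$-circuit of cost $O_\eta(k^\eta)$.*

*Proof of Theorem 3.* Take $K=2k$. Write the $j$-th block of four bits of $y\in\Gamma$ as $(a,b,a',b')$, and define the integer $\theta_j(y)=ab-a'b'$. Then $\sum_j\theta_j(y)\equiv Q(y)\pmod2$.

Since $4ab=1-(-1)^a-(-1)^b+(-1)^{a+b}$, there are signs $c_1,\dots,c_6$ and vectors $x_{ji}\in\Gamma$ with
$$4\theta_j(y)=\sum_{i=1}^6c_i(-1)^{\langle x_{ji},y\rangle}.$$
Six applications of Lemma 12 show that
$$M=\sum_{i=1}^6c_i\sum_{j=1}^kX^{(t_j,x_{ji})}-4I$$
has cost $O(k^\eta)$. On the character of $E\times\Gamma$ indexed by $(\alpha,y)$, its eigenvalue is
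$$4\Big(\sum_{j=1}^k(-1)^{t_j\cdot\alpha}\theta_j(y)-1\Big). \tag{2}$$
If $Q(y)=0$, the expression in parentheses is odd. So $M_H$ is nonsingular under $\mathcal D_0$.

For uniform $y$, the $\theta_j(y)$ are independent. Each equals $1$ with probability $3/16$, equals $-1$ with probability $3/16$, and is otherwise $0$. By symmetry and the local central limit theorem, for every $\alpha$ the set $Z_\alpha$ of $y$ on which (2) vanishes has density $\Omega(1/\sqrt k)$.

Under $\mathcal D_1$, Lemma 6(c) says that the standard deviation of $|Z_\alpha\cap H^\perp|$ is a $o(1)$ fraction of its mean, uniformly in $\alpha$. The same then holds for the sum over $\alpha$. Hence $\dim\ker M_H=\Omega(|E|2^K/\sqrt k)$ with probability $1-o(1)$.

Apply Lemma 11. The graph $G/H$ has $n=O(k^\eta|E|2^K)$ vertices. Its nullity is $0$ under $\mathcal D_0$, and is $\Omega(k^{-1/2-\eta}n)$ with probability $1-o(1)$ under $\mathcal D_1$. By Lemma 7, distinguishing these cases takes $\Omega(2^k)$ queries. We can choose $k=\Theta((1/\epsilon)^{2/(1+2\eta)})$, and $\eta$ was arbitrary. ∎

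Theorem 4 and Corollary 5 are proved in Appendices B and C.

## 6 Concluding remarks

Estimating the rank and the typical leverage scores of a sparse 0/1 matrix has classical output, needs no spectral promise, and admits an unconditional superpolynomial quantum speedup in the query model.

The separation proved here is quasi-polynomial, not exponential. By Lemma 8, sampling diagonal entries of $(I-AA^T/D^2)^t$ with $t=D^{O(1/\epsilon)}$ gives a classical algorithm with $\exp(D^{O(1/\epsilon)})$ queries. We do not know whether that bound or our lower bounds are closer to the truth.

## References

[ABFR94] J. Aspnes, R. Beigel, M. Furst, and S. Rudich. The expressive power of voting polynomials. *Combinatorica*, 14(2), 1994.

[ACL11] A. Ambainis, A. M. Childs, and Y.-K. Liu. Quantum property testing for bounded-degree graphs. In *RANDOM*, 2011.

[AG23] S. Apers and S. Gribling. Quantum speedups for linear programming via interior point methods. arXiv:2311.03215.

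[Alm26] J. Alman. Optimal-size linear circuits for the Walsh–Hadamard transform and all finite abelian Fourier transforms. 2026. Cited as described in [Ye26].

[Alo98] N. Alon. The Shannon capacity of a union. *Combinatorica*, 18(3), 1998.

[AW17] J. Alman and R. Williams. Probabilistic rank and matrix rigidity. In *STOC*, 2017.

[BBC+01] R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf. Quantum lower bounds by polynomials. *Journal of the ACM*, 48(4), 2001.

[BCG+20] S. Ben-David, A. M. Childs, A. Gilyén, W. Kretschmer, S. Podder, and D. Wang. Symmetries, graph properties, and quantum speedups. In *FOCS*, 2020.

[BCK15] D. W. Berry, A. M. Childs, and R. Kothari. Hamiltonian simulation with nearly optimal dependence on all parameters. In *FOCS*, 2015.

[Bel11] A. Belovs. Span-program-based quantum algorithm for the rank problem. arXiv:1103.0842.

[Boa54] R. P. Boas. *Entire Functions*. Academic Press, 1954.

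[Ele09] G. Elek. Betti numbers are testable. arXiv:0907.5302.

[FW81] P. Frankl and R. M. Wilson. Intersection theorems with geometric consequences. *Combinatorica*, 1(4), 1981.

[GL22] S. Gharibian and F. Le Gall. Dequantizing the quantum singular value transformation: hardness and applications to quantum chemistry and the quantum PCP conjecture. In *STOC*, 2022.

[GR02] O. Goldreich and D. Ron. Property testing in bounded degree graphs. *Algorithmica*, 32, 2002.

[GS25] U. Girish and R. Servedio. Forrelation is extremally hard. Preprint, 2025.

[HHL09] A. W. Harrow, A. Hassidim, and S. Lloyd. Quantum algorithm for linear systems of equations. *Physical Review Letters*, 103:150502, 2009.

[KSS26] C. Kayal, S. Sen, and D. Szabó. Near-optimal quantum query lower bounds on bipartiteness and expansion testing in the bounded-degree graph model. arXiv:2610.01752.

[LGZ16] S. Lloyd, S. Garnerone, and P. Zanardi. Quantum algorithms for topological and geometric analysis of data. *Nature Communications*, 7:10138, 2016.

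[Lüc94] W. Lück. Approximating $L^2$-invariants by their finite-dimensional analogues. *Geometric and Functional Analysis*, 4(4), 1994.

[LZ17] Y. Liu and S. Zhang. Fast quantum algorithms for least squares regression and statistic leverage scores. *Theoretical Computer Science*, 657, 2017.

[MS24] A. Montanaro and C. Shao. Quantum and classical query complexities of functions of matrices. In *STOC*, 2024.

[Sha23] C. Shao. Quantum speedup of leverage score sampling and its application. arXiv:2301.06107.

[Sho97] V. Shoup. Lower bounds for discrete logarithms and related problems. In *EUROCRYPT*, 1997.

[Sim97] D. R. Simon. On the power of quantum computation. *SIAM Journal on Computing*, 26(5), 1997.

[Tay92] D. E. Taylor. *The Geometry of the Classical Groups*. Heldermann, 1992.

[Ye26] L. Ye. Depth–size tradeoffs for the Walsh–Hadamard transform. arXiv:2612.27217.

## A A cheap circuit for a sum of shifts

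We prove Lemma 12. We first show how to take $k$ commutators simultaneously at small overhead. We then express each shift through a bounded number of commutators of operators whose sums are easy to diagonalize.

Fix an integer $L\ge2/\eta$, put $\ell=4L+3$, and fix a power of two $q\ge2(\ell+1)/\eta$ with $q\ge 2$. Implied constants may depend on $\eta$.

### A.1 The set system

Choose distinct sets $J_1,\dots,J_k$ of size $q^2-1$ in a ground set of size $O(k^{1/(q^2-1)})$. Let $\mathcal T$ be the family of subsets of the ground set of size at most $q-1$. Then $\rho=|\mathcal T|=O(k^{1/(q+1)})$.

Let $v_j\in\mathbb F_2^{\mathcal T}$ indicate the $(q-1)$-element subsets of $J_j$. By Lucas's theorem,
$$v_i\cdot v_j=\binom{|J_i\cap J_j|}{q-1}\bmod2$$
equals 1 exactly when $|J_i\cap J_j|\equiv-1\pmod q$. In particular $v_j\cdot v_j=\mathbf 1\cdot v_j=1$.

The polynomial $P(z)=\binom{(z+1)/q-1}{q-1}$ has degree $q-1$. It equals 1 at $q^2-1$, and vanishes at $q-1,2q-1,\dots,q^2-q-1$. Its values at integers are dyadic rationals, because they are $p$-adic integers for every odd prime $p$. Newton's formula gives $P(z)=\sum_{i<q}\beta_i\binom zi$ with dyadic $\beta_i$.

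Put $a_T(i)=\beta_{|T|}[T\subseteq J_i]$ and $b_T(j)=[T\subseteq J_j]$. Then
$$\sum_{T\in\mathcal T}a_T(i)b_T(j)=P(|J_i\cap J_j|)=\begin{cases}1&\text{if }i=j,\\0&\text{if }i\ne j\text{ and }v_i\cdot v_j=1.\end{cases} \tag{3}$$

### A.2 Simultaneous commutators

Let $V$ be an $\mathbb F_2$-space, to be chosen below, and let $E=\mathbb F_2^{\mathcal T}\otimes V$. For each $j$ we have
$$E=(v_j\otimes V)\oplus(v_j^\perp\otimes V).$$
For a $V\times V$ matrix $O$ over $\mathbb R[\Gamma]$, let $O^{(j)}=O\otimes I$ with respect to this decomposition. The map $O\mapsto O^{(j)}$ is an algebra homomorphism.

If $v_i\cdot v_j=0$, then the decompositions for $i$ and $j$ have the common refinement
$$(v_i\otimes V)\oplus(v_j\otimes V)\oplus(\{v_i,v_j\}^\perp\otimes V).$$
Since $\mathbb R[\Gamma]$ is commutative, any $O^{(i)}$ and $O'^{(j)}$ then commute.

For a family $O=(O_1,\dots,O_k)$, write $\Sigma(O)=\sum_jO_j^{(j)}$. Operations on families are termwise. Eq. (3) gives
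$$\Sigma([O,O'])=\sum_{T\in\mathcal T}\big[\Sigma(a_TO),\ \Sigma(b_TO')\big]. \tag{4}$$
Indeed, each term with $i\ne j$ on the right has either a zero total coefficient or a zero commutator.

### A.3 Each shift as a short word

Let $m=\lceil k^{1/L}\rceil$, and identify the indices $j$ with distinct words $j_1\cdots j_L\in[m]^L$. Take $V=V_0\oplus V_1$. The *tag space* $V_0$ has constant size at least $\ell+1$. The space $V_1$ has a basis $e_w$ indexed by the words over $[m]$ of length at most $L$.

For $1\le l\le L$ and $i\in[m]$, let $N_{l,i}$ send $e_w$ to $e_{wi}$ if $w$ has length $l-1$, and to zero otherwise. Then $N_{l,i}N_{l,i'}=0$. So $g_{l,i}=I+N_{l,i}$ is an involution of $V_1$, which we also view as a permutation matrix. The product
$$W_j=g_{L,j_L}\cdots g_{1,j_1}\,X^{e_\emptyset}\,g_{1,j_1}\cdots g_{L,j_L}$$
is translation by $p_j=\sum_{l=0}^Le_{j_1\cdots j_l}$.

Let $\varphi:V\to\Gamma$ be the linear map that sends each $e_j$ to $x_j$, and kills $V_0$ and the other basis vectors. Let $C_0$ be the involution $(v,x)\mapsto(v,x+\varphi(v))$. Then $C_0W_jC_0$ is translation by $(p_j,x_j)$, so $C_0W_jC_0W_j=X^{x_j}$.

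Distribute the conjugation by $C_0$ over the factors of $W_j$, and append one identity factor. We obtain
$$X^{x_j}=F_{1,j}\cdots F_{\ell,j}=F_{\ell,j}\cdots F_{1,j}. \tag{5}$$
The second equality holds because all the factors, and their product, are involutions. Each family $F_t$ is one of $(I)_j$, $(X^{e_\emptyset})_j$ and $(g_{l,j_l})_j$, possibly conjugated by $C_0$.

Choose distinct tags $u_0,\dots,u_\ell\in V_0$, and put $S_t=|u_{t-1}\rangle\langle u_t|+|u_t\rangle\langle u_{t-1}|$. Define $O_1=S_1\otimes F_1$ and $O_t=[O_{t-1},S_t\otimes F_t]$. By induction,
$$O_t=|u_0\rangle\langle u_t|\otimes F_1\cdots F_t+(-1)^{t-1}|u_t\rangle\langle u_0|\otimes F_t\cdots F_1 .$$
Since $\ell$ is odd, Eq. (5) shows that the $j$-th member of $O_\ell$ is $(|u_0\rangle\langle u_\ell|+|u_\ell\rangle\langle u_0|)\otimes X^{x_j}$.

Fix a non-zero $u^*\in V_0$. Sum this construction over the constantly many pairs $\{u_0,u_\ell\}=\{u,u+u^*\}$. The result is the family $(X^{u^*}\otimes X^{x_j})_j$. Applying $\Sigma$ gives the operator of Lemma 12, with $t_j=v_j\otimes u^*$.

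### A.4 The cost

First consider an integer combination of elements of an elementary abelian 2-group of signed permutation matrices. Suppose the group has rank at most $d$, and the coefficients have total magnitude at most $c$, where $c\ge2$. We claim that the combination has cost $O(d+\log c)$.

On each orbit choose a basis vector $e$, and a complement to the subgroup that preserves the line $\mathbb Re$. The images of $e$ under this complement form the standard basis of the orbit, up to signs. In that basis every group element is a translation or its negative. So a Walsh–Hadamard transform on at most $d$ bits diagonalizes the combination, with integer eigenvalues of magnitude at most $c$. The fast transform, its inverse and multiplication by repeated doubling give the claim.

We apply this to $\Sigma(w\,S_t\otimes F_t)$, where the weights $w_j$ are dyadic with bounded numerators and denominators. Suppose first that $F_t$ is not conjugated by $C_0$.

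Let $Z^{u'}$ denote multiplication by $(-1)^{u'\cdot v}$. The symmetric matrix $S_t$ is a dyadic combination of the constantly many symmetric Pauli matrices $X^uZ^{u'}$, those with $u\cdot u'=0$. For each of them,
$$(X^uZ^{u'})^{(j)}=X^{v_j\otimes u}Z^{v_j\otimes u'} .$$
As $j$ varies, these lie in an elementary abelian group of rank at most $\rho$, acting on $\mathbb F_2^{\mathcal T}\otimes V_0$.

On $\mathbb F_2^{\mathcal T}\otimes V_1$, the translations by $v_j\otimes e_\emptyset$ lie in such a group too. For fixed $l$, the permutations
$$g_{l,j_l}^{(j)}=I+v_jv_j^T\otimes N_{l,j_l}$$
lie in the group of maps $I+\sum_{i=1}^mR_i\otimes N_{l,i}$ with $R_i\in\mathbb F_2^{\rho\times\rho}$. This group is elementary abelian of rank at most $m\rho^2$. The claim therefore gives cost $O(m\rho^2+\log k)=O(m\rho^2)$.

For the conjugated families, let $C$ be the involution
$$(\alpha,x)\mapsto\big(\alpha,\ x+\varphi((\mathbf 1^T\otimes I)\alpha)\big)$$
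of $E\times\Gamma$. It has cost 1. Since $\mathbf 1\cdot v_j=1$, it is the product of $C_0^{(j)}$ and an involutive matrix over $\mathbb R[\Gamma]$ on the factor $v_j^\perp\otimes V$. Hence $\Sigma(C_0OC_0)=C\,\Sigma(O)\,C$, and the same cost bound holds.

Finally, apply Eq. (4) recursively to $O_\ell$. Each of the $\ell-1$ levels multiplies the cost by $O(\rho)$. The weights that arise are products of at most $\ell$ of the $a_T$ and $b_T$, so they are of the permitted kind. The total cost is
$$O(m\rho^{\ell+1})=O\big(k^{1/L+(\ell+1)/(q+1)}\big)=O(k^\eta).\qquad∎$$

## B Quantum lower bound for bounded degree

We prove Theorem 4 by hiding the parity function behind a random low-degree polynomial.

**The graphs.** Let $t$ be large and even, and let $k=t^2$. Apply Lemma 12 with $\Gamma=\mathbb F_2^k$ and with the standard basis vectors as the $x_j$. After the relabelling $(\alpha,z)\mapsto(\alpha+\sum_jz_jt_j,z)$, its operator becomes $Y=I\otimes Y_0$, where $Y_0$ is the adjacency matrix of the $k$-cube. From now on we regard the circuit as an ordinary one, over the trivial group. Its cost is still $O(k^\eta)$.

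Put $f(\lambda)=\prod_{i=t}^{2t-1}(\lambda-2i)$ and $\mathcal K_\pm=\ker f(\pm Y)$. In each copy of the cube, $\mathcal K_\pm$ is spanned by the characters of weight $k/2\mp i$ with $t\le i<2t$. Both spaces have the same dimension $\nu=\Omega(|E|2^k)$.

For a function $\phi:\{0,1\}^k\to\mathbb Z$, define
$$M_\phi=\begin{bmatrix}f(Y)&0\\I\otimes\operatorname{diag}(\phi)&f(-Y)\end{bmatrix}.$$
Its nullity is $2\nu$ minus the rank of the map $\mathcal K_+\to\mathcal K_-$ given by multiplying by $\phi$ and projecting orthogonally.

This map is zero for a polynomial $\pi$ of degree at most $t$. It is an isomorphism for the parity function $\chi(z)=(-1)^{z_1+\dots+z_k}$. So $M_\pi$ has nullity $2\nu$, while $M_{\pi+\chi}$ has nullity $\nu$.

Suppose the values of $\phi$ have $b=O(t\log k)$ bits in two's complement. Multiply by $\phi(z)$ by computing successive doublings and adding those that its digits select. Then $M_\phi$ has cost $O(t^{1+2\eta})$.

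In the system of Lemma 11, delete each unselected term from its equation. This gives graphs $G_\phi$ on a common set of $n$ vertices, in which each neighbourhood depends on at most one value of $\phi$. The ranks of $G_\pi$ and $G_{\pi+\chi}$ differ by $\Omega(t^{-1-2\eta}n)$. For functions with larger values, define $G_\phi$ by reducing modulo $2^b$.

**Interpolation.** There is a constant $c>0$ with the following property. On any set $J\subseteq\{0,1\}^k$ with $|J|\le2^{ct/\log k}$, the function $\chi$ agrees with a multilinear integer polynomial $\pi_J$ of degree at most $t$, whose coefficients have total magnitude at most $\Lambda=2^{O(t\log k)}$.

We use the standard probabilistic polynomial for OR [ABFR94]. Fix $a\in J$. For each $0\le i\le\lceil\log_2k\rceil$, draw $O(\log(2|J|))$ random subsets $R\subseteq[k]$ of density $2^{-i}$. Consider
$$\prod_R\Big(1-\sum_{j\in R}[z_j\ne a_j]\Big).$$
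It equals 1 at $a$. If $z$ differs from $a$ in $w$ places, with $2^{i-1}<w\le2^i$, then each factor of density $2^{-i}$ vanishes at $z$ with probability at least $1/(2e)$. So for some choice of the sets, the product vanishes on $J\setminus\{a\}$. Sum these products over $a$ with signs $\chi(a)$, and multilinearize. For small $c$ the degree is at most $t$, and the coefficients have total magnitude at most $|J|(2k+1)^t$.

**Indistinguishability.** Put $\beta=1/(100\Lambda)$ and $\mu(\zeta)=c_\beta(\sin(\beta\zeta/2)/\zeta)^2$, normalized to sum to 1 over the integers. Its mass outside $[-u,u]$ is $O(1/(\beta u))$. Also $\mu$ is entire, and
$$\sum_{j\in\mathbb Z}|\mu(j-\zeta)|\le C_\beta\,e^{\beta|\operatorname{Im}\zeta|}. \tag{6}$$
Draw the coefficients $\pi_R$ of the multilinear monomials of degree at most $t$ independently from $\mu$. For a suitable $b=O(t\log k)$, all values of $\pi$ and $\pi+\chi$ fit in $b$ bits with probability 0.99.

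Consider a quantum algorithm with $T$ queries, where $2T\le2^{ct/\log k}$. By the polynomial method [BBC+01], its acceptance probability on $G_\phi$ is a finite sum of bounded functions $\Phi_J(\phi)$. Each depends only on the values of $\phi$ on a set $J$ with $|J|\le2T$.

For an integer $\theta$, let $g(\theta)\in[0,1]$ be the expected acceptance probability on $G_{\pi+\theta\chi}$. Replacing $\chi$ by $\pi_J$ in the term for $J$ gives
$$g(\theta)=\sum_J\sum_{\pi}\Phi_J(\pi)\prod_R\mu\big(\pi_R-\theta\,(\pi_J)_R\big),$$
where $\pi$ ranges over all multilinear integer polynomials of degree at most $t$. By Eq. (6), the right side defines an entire function with $|g(\theta)|=O(e^{|\operatorname{Im}\theta|/100})$.

Bernstein's inequality [Boa54, Chapter 11] states that an entire function of exponential type at most $\sigma$ that is bounded on $\mathbb R$ satisfies $\sup_{\mathbb R}|g'|\le\sigma\sup_{\mathbb R}|g|$. Since $|g|\le1$ on the integers, we get $\sup|g|\le1+\sup|g|/200$. Hence $|g(1)-g(0)|<0.02$.

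An algorithm that estimates the rank within a small enough multiple of $t^{-1-2\eta}n$, with probability $2/3$, would give a test with $|g(1)-g(0)|>0.3$. It must therefore make $2^{\Omega(t/\log t)}$ queries. Take $t=\Theta((1/\epsilon)^{1/(1+2\eta)})$. Since $\eta$ was arbitrary, Theorem 4 follows. ∎

## C Testing nonsingularity

An $\epsilon$-tester must accept nonsingular graphs. It must reject graphs that cannot be made nonsingular by at most $\epsilon n$ edge changes within the degree bound. We show that, for $n\ge2$, a graph of nullity $\nu$ needs between $\nu/2$ and $12\nu$ changes. Corollary 5 then follows from Theorems 1 and 3.

One edge change alters the rank by at most two, which gives the lower bound.

For the upper bound, let $\nu\ge1$. A symmetric matrix of rank $n-\nu$ has a nonsingular principal submatrix of that order. If $\nu=1$, shrink this submatrix by one or two indices while keeping it nonsingular. This is possible by Jacobi's identity, since its inverse has a non-zero principal minor of order one or two.

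Between $2$ and $3\nu$ vertices now lie outside the submatrix. Delete their edges, and cover them by disjoint edges and at most one triangle. This makes at most $12\nu$ changes. Edges and triangles are nonsingular, so the resulting graph is nonsingular. ∎
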